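# Window Length and Cohort Size in Experiments with a Misspecified Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that omits a latent variable can misjudge a policy whose effects build up slowly, and an experiment that could correct it must usually end long before the policy does. We determine how the length of such an experiment trades against its size. Independent units share an unknown, time-invariant mechanism with finitely many observed states, finitely many actions (at least two), and $K\ge2$ latent regimes. Actions may change the regime, the regimes need not mix or be distinguishable, and outcome noise may be serially dependent. We assume that one known observed state recurs at a fixed rate under every policy. A cohort of $n$ units is followed for $w$ periods, with $w$ at least a constant times $\log(nT)$, in order to evaluate every time-varying memoryless policy over $T\ge w$ periods. Up to factors polylogarithmic in $nT$, the minimax error per period is
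$$\min\{1,\ n^{-1/2}(T/w)^{2K-2}\},$$
and so is the minimax regret of the selected policy. A design fixed in advance, with polylogarithmically many arms, attains this rate, and the lower bound covers all adaptive exploration. The number of observed states affects only the constants and the powers of the logarithm. With serially independent noise, the exponent of $T/w$ lies between $2K-7/2$ and $2K-2$.

## 1 Introduction

Operators often choose a policy in a simulator that records only part of each unit's state. A retailer's model may track the stock at a store but not the loyalty of its customers, although stocking decisions change that loyalty over months. Parikh et al. (2026) study this situation. They show that recalibrating from the data of the deployed policy can leave a large regret. They propose experiments in which a *cohort* of units departs from that policy over a declared *window*. Their analysis of the gain from an experiment takes the response of each latent regime as known, lets the regime shares evolve independently of the actions, and replaces samples by expectations.

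Without these simplifications the mechanism itself must be learned, and the operator can pay for the information in two ways. A larger cohort exposes more units to untested actions. A longer window delays the decision for the whole fleet. We therefore ask: *how long and how large must an experiment be to determine the long-run value of every policy, and could adaptive exploration do with less?*

There are two obstacles. The window $w$ is shorter than the horizon $T$, so a slow effect must be extrapolated from its onset. The number of policy sequences also grows exponentially with the window, so almost none of them can be tried.

We overcome both for memoryless policies, the class that Parikh et al. use as their benchmark, when the mechanism is finite and time-invariant and has $K$ latent regimes. If one observed state recurs under every policy, a discrepancy between two systems within the window can grow by at most $(T/w)^{2K-2}$ over the horizon, up to logarithmic factors and a truncation error (Theorem 1). Within the window, a fixed list of polylogarithmically many policy sequences approximately determines the results of all the others, through coefficients that are the same for every system (Theorem 2).

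These results give a simple procedure: assign the cohort to the listed sequences, fit a simulator with $K$ regimes to the averages, and plan in it. For windows of at least logarithmic length, its error is $n^{-1/2}(T/w)^{2K-2}$ up to logarithmic factors. When the noise may be serially dependent, no adaptive strategy has a better worst-case rate (Theorem 3). Logarithms aside, halving the window thus multiplies the required cohort by $16^{K-1}$, which is $256$ for three regimes.

Section 2 discusses earlier work. Sections 3 and 4 give the setting and the problem. Section 5 states the two identification results, and Section 6 gives the procedure and its optimality. The proofs are in Appendices A–D.

## 2 Related Work

Methods for long-term effects usually restrict how the past affects the future. They assume observed surrogates (Athey et al., 2019), a fully observed Markov state (Tran et al., 2023), bounded carryover (Bojinov et al., 2023), or geometric mixing (Hu and Wager, 2022, 2023). In our setting carryover is unobserved and may be permanent. We restrict the number of latent values that carry it.

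Guarantees for partially observed decision processes commonly assume that observations reveal the latent state (Liu et al., 2022; Zhang and Jiang, 2025) or that the latent context stays fixed during an episode (Kwon et al., 2024). These methods use episodes as long as the horizon. We make neither assumption, and our episodes can be much shorter.

Exact identification from a finite window is classical (Blackwell and Koopmans, 1957; Paz, 1971), but those arguments give no bound on the effect of sampling error. For one time-invariant policy the mean outcome is an exponential polynomial in time, and Turán's inequality bounds its extrapolation (Turán, 1984). Related exponents arise in super-resolution (Batenkov et al., 2021) and finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), whose moment-matching constructions we adapt. Time-varying policies lead instead to products of noncommuting matrices.

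Two of our tools come from other fields. Epperlein and Wirth (2023) conjectured a uniform polynomial bound on matrix products, and Colbrook and Stepaniants (2026, Theorem 2.1) give a proof. Lemma 1(i) is a version of that bound for branching products, and Lemma 1(ii) refines it. Lemma 2 adapts the collision and restriction arguments for the coin problem (Brody and Verbin, 2010; Steinberger, 2013). The idea of making such a bound proportional to the acceptance probability is due to Chattopadhyay et al. (2018). We prove the versions that we need.

The closest result on our question is Theorem 5 of Parikh et al. (2026), which values a one-period test in the population limit with known regime responses. We add a finite-sample rate for an unknown mechanism, a design that attains it for all memoryless policies at once, and a lower bound against adaptive strategies.

## 3 Setting

### 3.1 Units and Potential Outcomes

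In period $t\in\{0,\dots,T-1\}$ a unit has an observed state $X_t\in\mathcal X$ and an unobserved *regime* $U_t\in\mathcal U$. It receives an action in $\mathcal A$ and yields an outcome $Y_t\in[0,1]$. The three sets are finite, and $K=|\mathcal U|$ is known. Regimes may go unused, so an upper bound on their number suffices. The *full state* is $S_t=(X_t,U_t)\in\mathcal S$. Each action path has its own potential states and outcomes, which do not depend on later actions.

### 3.2 Policies and Strategies

A *rule* is a map $\pi:\mathcal X\to\mathcal A$. A *policy sequence* $\bar\pi\in\bar\Pi$ gives a distribution over actions for each period and observed state. It is a mixture of sequences of rules, as one sees by drawing all its actions in advance. We write
$$r_t(\bar\pi)=\mathbb E_{\bar\pi}[Y_t],\qquad \bar V(\bar\pi)=\frac1T\sum_{t<T}r_t(\bar\pi)$$
for its mean outcome and its *value* per period. A *strategy* chooses actions using the entire record of all units so far and its own randomization.

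### 3.3 Assumptions

**Assumption 1 (Consistency and independent units).** A unit's realized states and outcomes are its potential ones along its own action path. The units' potential processes are independent, identically distributed, and independent of the strategy's randomization.

**Assumption 2 (Common mechanism).** There are an initial distribution $\mu$, a kernel $f$, and a response $\theta:\mathcal S\times\mathcal A\to[0,1]$ with the following property. Along every fixed action path $(a_t)$, the full states form a Markov chain with $S_0\sim\mu$ and transitions $f(\cdot\mid S_t,a_t)$, and
$$\mathbb E[Y_t\mid S_0,\dots,S_t]=\theta(S_t,a_t).$$

**Assumption 3 (Minorization).** There are a known $x_0\in\mathcal X$, integer $\varrho\ge1$, and $\epsilon\in(0,1]$ such that, from every full state and under every sequence of rules, the observed state $\varrho$ periods later is $x_0$ with probability at least $\epsilon$.

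A *system* is a law for the potential processes. Unless stated otherwise, it satisfies all three assumptions. The triple $(\mu,f,\theta)$ is unknown.

Assumption 2 lets the regime distribution drift on its own or in response to actions. It permits serially dependent noise within a unit, which is common in panel data. Parikh et al. require the conditional mean to hold given past outcomes as well. Our upper bounds apply under their condition, and Proposition 1 gives lower bounds under it.

Assumption 3 plays the role of their minorization condition, and an empty shelf is a natural candidate for $x_0$. It does not require the regime to mix, since a unit may return to $x_0$ in any regime.

Throughout, $c$ and $C$ are positive constants that depend only on $|\mathcal X|,|\mathcal A|,K,\varrho,\epsilon$ and may change from line to line.

## 4 The Problem

### 4.1 Error and Regret

> **Problem statement.** Run a strategy on a cohort of $n$ units during periods $0,\dots,w-1$. From the record, estimate $\bar V(\bar\pi)$ for every $\bar\pi\in\bar\Pi$, and select a policy sequence $\hat\pi$ of high value.

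The minimax error and the minimax regret are
$$
\mathrm{Err}(n,w,T)=\inf\ \sup\ \mathbb E\sup_{\bar\pi}|\hat V(\bar\pi)-\bar V(\bar\pi)|,\qquad
\mathrm{Reg}(n,w,T)=\inf\ \sup\ \mathbb E\big[\max_{\bar\pi}\bar V(\bar\pi)-\bar V(\hat\pi)\big].
$$
The infima range over strategies together with estimators or selection rules, and the outer suprema range over systems. Maximizing $\hat V$ shows that $\mathrm{Reg}\le2\,\mathrm{Err}$. The class $\bar\Pi$ includes sequences that follow an incumbent policy during the window and switch afterwards, so it covers the options open to units outside the cohort.

### 4.2 Probes and Designs

A *probe* $p$ consists of a period $t<w$, rules $\pi_0,\dots,\pi_t$, sets $W_0,\dots,W_t\subseteq\mathcal X$, and a choice of $Z\in\{Y_t,1\}$. Its *statistic* is $Z\prod_{j\le t}\mathbf 1\{X_j\in W_j\}$, and $F(p)$ is the mean of this statistic when a unit follows the rules.

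A *design* is a list of probes, each run on an equal share of the cohort. It is fixed before the window opens and uses only memoryless rules. It differs from the designs of Parikh et al. in assigning whole policy sequences, where theirs draw actions uniformly in each period.

## 5 Identification

### 5.1 Beyond the Window

For two systems, the second marked by a prime, let $\Delta_w=\max_p|F(p)-F'(p)|$.

**Theorem 1 (Extrapolation from the window).** *Let two systems satisfy Assumptions 1–3. Let $\ell\ge\varrho$ be an integer with $10K\ell\le w\le T$. Then*
$$
\max_{\bar\pi\in\bar\Pi,\ t<T}|r_t(\bar\pi)-r'_t(\bar\pi)|\ \le\ C\,\ell^{2K}\Big(\frac Tw\Big)^{2K-2}\Delta_w+2T(1-\epsilon)^{\lfloor\ell/\varrho\rfloor}.
$$
*Without Assumption 3, the left side is at most $C(T/w)^{2d-2}\Delta_w$ whenever $10d\le w\le T$, where $d=|\mathcal X|K$.*

The proof is in Appendix A. A logarithmic $\ell$ makes the last term negligible. The bound is linear in $\Delta_w$ and contains no condition number, so it holds even when the regimes and their responses are not identified.

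### 5.2 Within the Window

The maximum in $\Delta_w$ runs over exponentially many probes. Few of them need to be run.

**Theorem 2 (A universal design).** *For each $w\ge1$ and $\delta\in(0,1]$ there are probes $p_1,\dots,p_Q$, with $Q\le C\log^C(3w/\delta)$, and coefficients $c_j(p)\in[-1,1]$ such that*
$$\Big|F(p)-\sum_{j=1}^Qc_j(p)F(p_j)\Big|\le\delta$$
*for every probe $p$ and every system satisfying Assumptions 1 and 2. The probes and coefficients depend only on $\mathcal X,\mathcal A,K,w,\delta$.*

The proof is in Appendix B. The list plays the role of a fractional factorial design. It places no limit on the order of interactions between periods, and relies only on their passing through finitely many states.

## 6 The Prespecified Procedure

### 6.1 Design, Fit, and Selection

1. Take the design of Theorem 2 with $\delta=1/n$. Run each probe $p_j$ on $\lfloor n/Q\rfloor$ units, and let $\hat F_j$ be the average of its statistic.
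2. Among triples $(\mu,f,\theta)$ satisfying Assumption 3, choose one minimizing $\max_j|F(p_j)-\hat F_j|$. If $n<Q$, choose any such triple.
3. Compute $\hat r_t$ and $\hat V$ in this fitted simulator, and let $\hat\pi$ maximize $\hat V$.

### 6.2 The Window–Cohort Tradeoff

Put
$$\Lambda=\log(3nT),\qquad \psi=\min\{1,\ n^{-1/2}(T/w)^{2K-2}\}.$$

**Theorem 3 (Minimax rate).** *Let $K\ge2$, $|\mathcal A|\ge2$, $n\ge1$, $T\ge2$, and $1\le w\le T$.*

*(i) If $w\ge10K\varrho\lceil\Lambda/\epsilon\rceil$, then in every system satisfying Assumptions 1–3 the procedure has*
$$\mathbb E\max_{\bar\pi\in\bar\Pi,\ t<T}|\hat r_t(\bar\pi)-r_t(\bar\pi)|\le C\Lambda^C\psi.$$

*(ii) Over the same class of systems, and for every $w$, $\mathrm{Reg}(n,w,T)\ge c\,\psi/\log(3w)$.*

*Under the condition in (i), therefore,*
$$c\,\psi/\Lambda\ \le\ \mathrm{Reg}(n,w,T)\ \le\ 2\,\mathrm{Err}(n,w,T)\ \le\ C\Lambda^C\psi.$$

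The proof is in Appendix C. In the worst case, a prespecified experiment thus learns as much as adaptive exploration on the same units and periods, up to logarithmic factors.

The lower bound arises in a situation that motivates experiments. One action leaves the regime unchanged, reveals nothing, and is preferred by a Markov simulator calibrated to $\mu$. Another action looks worse at first and improves with use. The bound still holds if the operator has unlimited on-policy data and may spread each cohort unit's $w$ departures over the whole horizon.

### 6.3 The Role of the Noise and the Logarithms

**Proposition 1 (Lower bounds without outcome noise).** *Let $K,\mathcal A,n,w,T$ be as in Theorem 3. Restrict the class to systems with $Y_t=\theta(S_t,a_t)$. Then:*

*(i) $\mathrm{Err}(n,w,T)\ge c\min\{1,\ n^{-1/2}(T/w)^{2K-7/2}\}$.*

*(ii) If $K\ge4$ and $n\le c(\log T)^{\lfloor K/2\rfloor-1}$, then $\mathrm{Reg}(n,T,T)\ge c$.*

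The proof is in Appendix D. By (i), excluding serial dependence can lower the exponent of $T/w$ by at most $3/2$. By (ii), the logarithmic factor in Theorem 3(i) cannot be removed in general, and its power must grow with $K$.

### 6.4 A Fleet That Runs Once

**Corollary 1 (Regret of a single run).** *Let Assumptions 1–3 hold with $K\ge2$ for a fleet of $n_{\rm f}$ units. Suppose that a known incumbent rule leaves $\mu$ invariant. Then one experiment followed by one change of policy has expected loss per unit and period, relative to $\max_{\bar\pi}\bar V(\bar\pi)$, of at most*
$$C\log^C(3n_{\rm f}T)\,\big(n_{\rm f}^{-1/(4K-1)}+T^{-1}\big).$$

The proof is in Appendix C. This loss includes the delay and any permanent harm to the cohort. We do not claim that its exponent is optimal.

## 7 Conclusion

Under a finite, time-invariant mechanism with a recurrent observed state, the number of latent regimes sets the exchange rate between the length and the size of an experiment. Up to logarithms, each further regime multiplies the worst-case cohort by $(T/w)^4$, and a design fixed in advance achieves this rate.

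The results have three main limits. They concern memoryless policies and need a bound on $K$. They are statistical: the powers of the logarithm are large, and we give no efficient algorithm for the design, the fit, or the selection. Finally, with serially independent noise the exponent is determined only to within $3/2$.

---

## Appendix A. Extrapolation from the Window (Theorem 1)

Symbols introduced in an appendix are local to it. Distributions and other vectors are rows, functions on states are columns, and $|v|_1$ is the $\ell_1$ norm.

### A.1 Growth of branching products

An *instrument* is a finite family $\mathbf B=(B_o)$ of real $D\times D$ matrices. For a norm $R$, put $\|\mathbf B\|_R=\sup_{v\ne0}\sum_oR(vB_o)/R(v)$. Given a finite set $\mathcal I$ of instruments, define
$$\Phi R(v)=\max_{\mathbf B\in\mathcal I}\sum_oR(vB_o).$$
The map $\Phi$ takes seminorms to seminorms. It is monotone, positively homogeneous, and countably subadditive.

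A *composition of depth $k$* is an instrument of products $B^{(1)}_{o_1}\cdots B^{(k)}_{o_k}$, where the $j$th instrument may depend on $o_1,\dots,o_{j-1}$. Instrument norms are submultiplicative under composition. Also, $\Phi^kR(v)$ is the maximum of $\sum_oR(vP_o)$ over depth-$k$ compositions $\mathbf P$ from $\mathcal I$.

**Lemma 1 (Polynomial growth).** *Let $D\ge2$ and $\beta\ge1$. Suppose that $\Phi|\cdot|_1\le|\cdot|_1$ and that $N$ is a norm with $\Phi N\le\beta N$. For $k\ge1$, with constants depending only on $D$:*

*(i) $\Phi^kN\le C(\beta k)^{D-1}N$.*

*(ii) Suppose also that $N\le3|\cdot|_1$, that $m$ is a linear functional with $|m|\le N$, and that $|z|_1=m(z)=1$. Then $N^\circ(v)=N(v-m(v)z)$ satisfies $\Phi^kN^\circ\le C(\beta k)^{D-2}N$.*

*Proof.* By John's theorem, $N$ is within a factor $\sqrt D$ of a Euclidean norm. Diagonalize that norm and the standard Euclidean norm simultaneously. This gives a basis $e_1,\dots,e_D$ and weights $\lambda_1\ge\dots\ge\lambda_D>0$ such that, for $v=\sum_iv_ie_i$,
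$$N(v)\asymp\sum_i|v_i|,\qquad |v|_1\asymp\sum_i\lambda_i|v_i|,$$
with constants depending only on $D$. Write matrices in this basis, and let $|\mathbf B|(i,j)=\sum_o|B_o(i,j)|$. For any positive weights $\omega$, the norm $\sum_i\omega_i|v_i|$ gives
$$\|\mathbf B\|_\omega=\max_i\sum_j|\mathbf B|(i,j)\,\omega_j/\omega_i.\tag{1}$$
In particular, $|\mathbf B|(i,j)\le C\beta$ for $\mathbf B\in\mathcal I$.

Let $L=C_0\beta k$, with $C_0\ge1$ chosen below. Define capped weights by $\omega_1=1$ and $\omega_i/\omega_{i+1}=\min\{\lambda_i/\lambda_{i+1},L\}$. Split the indices into consecutive clusters, cutting wherever $\lambda_i/\lambda_{i+1}>L$.

Write $B_o=B_o^\triangle+E_o$, where $E_o$ holds the entries $(i,j)$ with $j$ in a later cluster than $i$. At these entries both $\lambda_j/\lambda_i$ and $\omega_j/\omega_i$ are at most $1/L$. Hence
$$\|\mathbf E\|_{|\cdot|_1}\le C\beta/L,\qquad\|\mathbf E\|_\omega\le C\beta/L.$$
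For large $C_0$ it follows that $\|\mathbf B^\triangle\|_{|\cdot|_1}\le1+1/k$. Every composition of at most $k$ of these triangular parts therefore has $\lambda$-norm at most a constant $C_1\ge1$ that does not depend on $C_0$.

Such a composition is again block triangular. At each of its nonzero entries, either $j\le i$ or the two indices share a cluster. In both cases $\omega_j/\omega_i\le\lambda_j/\lambda_i$. By (1), its $\omega$-norm is also at most $C_1$.

Let $a_j$ be the largest $\omega$-norm of a depth-$j$ composition from $\mathcal I$, with $a_0=1$. Expanding each product by the position of its first factor $E$ gives, for $j\le k$,
$$a_j\le C_1+C_1\frac{C\beta}L\sum_{i<j}a_i.$$
Choose $C_0$ so that $C_1C\beta k/L\le1/2$. Induction gives $a_k\le2C_1$. Since $\omega_i\le1$, every depth-$k$ composition has $|\mathbf P|(i,j)\le2C_1/\omega_j$. For any seminorm $R$, therefore,
$$\Phi^kR\le C\max_j\frac{R(e_j)}{\omega_j}\,N.\tag{2}$$
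Because $1/\omega_j\le L^{j-1}$, taking $R=N$ proves (i).

For (ii), note that $N^\circ\le4N$. The indices $j<D$ thus contribute at most $CL^{D-2}$ to the maximum in (2). For $j=D$, write $z=z_De_D+z'$ with $z'$ in the span of the other basis vectors. Since $|z|_1=1$, we have $N(z')\le C/\lambda_{D-1}$. Since $m(z)=1$,
$$e_D-m(e_D)z=m(z')e_D-m(e_D)z',$$
so $N^\circ(e_D)\le C/\lambda_{D-1}$. The bound $N\le3|\cdot|_1$ gives $\lambda_D\ge c$. Therefore
$$N^\circ(e_D)\le C\lambda_D/\lambda_{D-1}\le C\omega_D/\omega_{D-1}\le C\omega_DL^{D-2},$$
and (2) proves (ii). ∎

### A.2 Proof of Theorem 1

It suffices to treat sequences of rules, since other policy sequences are mixtures of them. For $t<w$, $r_t$ is itself a probe mean, so we take $t\ge w$. Put
$$b=\lfloor w/(5K)\rfloor,\qquad \delta=(1-\epsilon)^{\lfloor\ell/\varrho\rfloor}.$$
Then $b\ge2\ell\ge\ell+\varrho$ and $b\ge w/(10K)$.

*Step 1: segments between returns.* For a rule $\pi$ and $s=(x,u)$, let $M_\pi(s,s')=f(s'\mid s,\pi(x))$ and $\theta_\pi(s)=\theta(s,\pi(x))$. Let $\mathcal S_0=\{x_0\}\times\mathcal U$, let $J$ be the diagonal projection onto $\mathcal S_0$, and let $J^c=I-J$.

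A *segment* follows given rules for $q\le b$ periods and then continues until the state is in $\mathcal S_0$. Its branch with *offset* $o\in\{0,\dots,\ell\}$ is
$$B_o=M_{\pi_0}\cdots M_{\pi_{q-1}}\,(J^cM_{\pi_q})\cdots(J^cM_{\pi_{q+o-1}})\,J.$$
These matrices are nonnegative. By Assumption 3, the row sums of $\sum_oB_o$ lie in $[1-\delta,1]$, and those of $B_0$ are at least $\epsilon$ when $q\ge\varrho$.

Let segments act on pairs $v=(v^1,v^2)\in\mathbb R^{\mathcal S_0}\times\mathbb R^{\mathcal S_0}$, using the first system on $v^1$ and the second on $v^2$. They form a finite set $\mathcal I$ of instruments in dimension $D=2K$, with $\Phi|\cdot|_1\le|\cdot|_1$.

A *readout* is either $h=\mathbf 1$ or $h=M_{\pi_0}\cdots M_{\pi_{q-1}}\theta_{\pi_q}$ with $q\le2b$. With $h'$ its counterpart in the second system, define
$$\langle v,h\rangle=v^1h-v^2h',\qquad m(v)=\langle v,\mathbf 1\rangle,\qquad N_0(v)=\max_h|\langle v,h\rangle|,\qquad N_j=\Phi^jN_0.$$
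Each $N_j$ is at most $|\cdot|_1$.

*Step 2: a norm determined by few segments.* For $\beta\ge2$ and $\eta\in(0,1]$, let
$$N=\sum_{j\ge0}\beta^{-j}N_j+\eta|\cdot|_1.$$
This is a norm with $|m|\le N_0\le N\le3|\cdot|_1$, and subadditivity gives $\Phi N\le\beta N$. By Lemma 1(i),
$$\sum_{j\ge D}\beta^{-j}N_j\le\sum_{j\ge D}\beta^{-j}\Phi^jN\le C\sum_{j\ge D}j^{D-1}\beta^{D-1-j}\,N.$$
Fix $\beta$, depending only on $D$, so large that the right side is at most $N/2$. Then
$$N\le2\sum_{j<D}N_j+2\eta|\cdot|_1.\tag{3}$$

*Step 3: following the policy.* Fix a sequence of rules and put $k=\lfloor t/b\rfloor-1$. The $j$th offset is the wait from period $jb$ until the state is in $\mathcal S_0$. Let $v^{(j)}_o$ be the pair of subprobability vectors for the state at period $jb+o$, on the event that the $j$th offset is $o$ and all earlier offsets are at most $\ell$. Then
$$v^{(j+1)}_{o'}=\sum_ov^{(j)}_oB^{(j,o)}_{o'},\tag{4}$$
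where $\mathbf B^{(j,o)}$ is the segment with $q=b-o$ that uses the policy's rules from period $jb+o$. For $j\le k$, the total mass of $(v^{(j)}_o)_o$ in either system lies in $[1-T\delta,1]$.

For $j<D$, expand $\sum_oN_j(v^{(0)}_o)$ using the maximizing segments and readouts. There are $(\ell+1)^{j+1}$ terms. Each is the absolute difference, between the systems, of $\mu$ times a product of matrices $M_\pi$ and projections, times $\theta_\pi$ or $\mathbf 1$. The number of matrices $M_\pi$ is at most
$$\ell+(D-1)(b+\ell)+2b\le(3K+1)b<w.$$
Each term is thus $|F(p)-F'(p)|$ for a probe $p$. By (3), $\sum_oN(v_o^{(0)})\le C(\ell^D\Delta_w+\eta)$.

Let $z$ be the pair consisting of a point mass in $\mathcal S_0$ and the zero vector. By (4) and the triangle inequality, $\sum_oR(v_o^{(j)})\le\sum_o\Phi^jR(v^{(0)}_o)$ for every seminorm $R$. Lemma 1(ii), with $N^\circ\le4N$ for $j=0$, now gives
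$$\Gamma:=\max_{j\le k}\sum_oN^\circ(v^{(j)}_o)\le C(T/w)^{D-2}(\ell^D\Delta_w+\eta).\tag{5}$$

*Step 4: the mass differences contract.* Let $a^{(j)}_o=m(v^{(j)}_o)$. Then $|a^{(0)}|_1\le(\ell+1)\Delta_w$ and $|\sum_oa_o^{(j)}|\le T\delta$. Write each $v_o^{(j)}$ as $a_o^{(j)}z$ plus a remainder, and apply $m$ to (4). This gives
$$a^{(j+1)}=a^{(j)}P_j+\xi_j,\qquad P_j(o,o')=m(zB^{(j,o)}_{o'}).$$
Because $|m|\le N$ and $\Phi N\le\beta N$, we have $|\xi_j|_1\le\beta\Gamma$.

The matrix $P_j$ is nonnegative and substochastic, and $P_j(o,0)\ge\epsilon$ because $b-o\ge\varrho$. Subtracting $\epsilon$ from its column $0$ shows that
$$|a^{(j+1)}|_1\le(1-\epsilon)|a^{(j)}|_1+\epsilon T\delta+\beta\Gamma.$$
Hence $|a^{(k)}|_1\le(\ell+1)\Delta_w+T\delta+\beta\Gamma/\epsilon$.

*Step 5: the mean outcome.* Since $0\le t-kb-o\le2b$, there are readouts $h_o$ such that $r_t-r'_t$ is within $T\delta$ of $\sum_o\langle v_o^{(k)},h_o\rangle$. Moreover, $|\langle v,h\rangle|\le|m(v)|+N^\circ(v)$. Therefore
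$$|r_t-r'_t|\le(\ell+1)\Delta_w+2T\delta+(1+\beta/\epsilon)\Gamma.$$
Substituting (5) and letting $\eta\to0$ proves the first claim.

For the second claim, repeat the proof with $\mathcal S_0=\mathcal S$, with $d$ in place of $K$, and with $\ell=\varrho=\epsilon=1$. Every offset is then zero and $\delta=0$. ∎

## Appendix B. A Universal Design (Theorem 2)

We first show that the endpoint of a finite Markov chain is sensitive to few of its steps. We then deduce that probe means lie near a linear space of small dimension.

### B.1 Sensitivity of a chain

**Lemma 2.** *Fix an integer $k\ge1$ and $\kappa\in(0,1/2]$, and let $t\le w$. Let $G_0,\dots,G_{t-1}$ be random maps of a $k$-point set into itself, with all values $G_i(s)$ independent. Suppose there are fixed maps $G_i^0$ with $\Pr[G_i(s)=G^0_i(s)]\ge\kappa$ for all $i,s$.*

*For a fixed $s_0$ and a function $h$ with values in $[0,1]$, let $Z=h(G_{t-1}\circ\dots\circ G_0(s_0))$. Let $Z^{(i)}$ be the same quantity with $G_i$ replaced by $G^0_i$. Then, for $\gamma\in(0,1]$,*
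$$\sum_i\mathbb E|Z-Z^{(i)}|\le C\log^{k-1}(3w/\gamma)\,\mathbb EZ+\gamma,$$
*where $C$ depends only on $k$ and $\kappa$.*

*Proof.* Conditioning on the state before step $i$ shows that $\mathbb EZ\ge\kappa\,\mathbb EZ^{(i)}$. Each single term therefore satisfies
$$\mathbb E|Z-Z^{(i)}|\le(1+1/\kappa)\,\mathbb EZ.\tag{6}$$
Fix an integer $L\ge2$. We show by induction on $k$ that the sum is at most $a_k\mathbb EZ+b_k$, where $a_1=b_1=0$ and
$$a_k=L(a_{k-1}+1+1/\kappa),\qquad b_k=Lb_{k-1}+w^2(1-\kappa)^{L-1}.$$
The case $k=1$ is immediate.

For $k\ge2$, generate $G_i(s)$ by a coin that selects $G_i^0(s)$ with probability $\kappa$ and otherwise selects an auxiliary random value $G^1_i(s)$. All coins and auxiliary values are independent. Condition on the auxiliary values. The hypotheses still hold, and the claimed bound can be averaged afterwards.

Call a step *active* if $G^1_i\ne G^0_i$. Other steps contribute zero. At an active step, choose $s$ at which the two maps differ. Given the values at the other states, at most one of the two choices at $s$ makes $G_i$ bijective. Thus $G_i$ fails to be bijective with probability at least $\kappa$.

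Number the active steps in order and divide them into $L$ classes by residue. Fix a class $i_1<\dots<i_q$, and condition on all maps outside it. Let $H_j$ be the composite of the maps strictly between $i_j$ and $i_{j+1}$. It contains $L-1$ active steps. Except with probability $w(1-\kappa)^{L-1}$, every $H_j$ therefore has an image of at most $k-1$ points. Over all classes, the exceptional events contribute at most $w^2(1-\kappa)^{L-1}$.

Off the exceptional event, bound the term for $i_q$ by (6). For the other terms, condition also on $G_{i_q}$ and absorb it and all later maps into $h$. The state before step $i_1$ is fixed. The maps $H_j\circ G_{i_j}$, $j<q$, then run between sets of at most $k-1$ points. Their values are independent and agree with those of $H_j\circ G^0_{i_j}$ with probability at least $\kappa$. After relabelling these sets, and padding them with unreachable states that move deterministically, the induction hypothesis applies.

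Averaging and summing over the classes gives the recursion. It yields $a_k\le CL^{k-1}$ and $b_k\le kL^kw^2(1-\kappa)^{L-1}$. Taking $L=\lceil C\log(3w/\gamma)\rceil$ with $C$ large completes the proof. ∎

### B.2 Proof of Theorem 2

*Step 1: probes as matrix products.* Add a state $\dagger$ to $\mathcal S$, giving $\bar d=|\mathcal S|+1$ states. Let $g$ be the table whose rows are the distributions $f(\cdot\mid s,a)$ and one further row, the point mass at $\dagger$.

Step $i$ of a probe defines a matrix $P_i(g)$. A state $s=(x,u)$ with $x\in W_i$ uses row $(s,\pi_i(x))$. All other states, including $\dagger$, use the further row. Then
$$F(p)=\mu H_p(g)h_p,\qquad H_p(g)=P_0(g)\cdots P_{t-1}(g).$$
Each entry of $h_p$ is $0$, $1$, or an entry of $\theta$, as specified by the probe.

For small $\gamma>0$, replace each entry of $g$ by $(1-\bar d\gamma)$ times that entry plus $\gamma$. This changes $F(p)$ by at most $Cw\gamma$. We may thus work in the set $\mathcal G$ of stochastic tables whose entries are all at least $\gamma$.

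*Step 2: a complex neighbourhood.* Fix $g\in\mathcal G$, a probe, and an initial state. Let $\mu_i$ be the state distribution after $i$ steps. For $1\le j\le t$ and a state $s^*$, put $h_i=P_i\cdots P_{j-1}\mathbf 1_{s^*}$, with $h_j=\mathbf 1_{s^*}$.

Apply Lemma 2 to the first $j$ steps, with $G_i(s)\sim P_i(s,\cdot)$, with $G_i^0(s)$ a most likely successor, and with $\kappa=1/\bar d$. Jensen's inequality and $\mu_j(s^*)\ge\gamma$ give
$$\sum_{i<j}\sum_{s,s'}\mu_i(s)P_i(s,s')\,|h_{i+1}(s')-h_{i+1}(G^0_i(s))|\le\Xi\,\mu_j(s^*),\tag{7}$$
where $\Xi=C\log^{\bar d-1}(3w/\gamma)\ge1$.

Let $\tilde g$ be a complex table whose rows sum to one, with $|\tilde g-g|\le g/(2\Xi)$ entrywise. Mark the corresponding quantities by tildes. We claim that $|\tilde\mu_j|\le2\mu_j$ entrywise. This holds at $j=0$. For $j\ge1$, telescoping gives
$$\tilde\mu_j(s^*)-\mu_j(s^*)=\sum_{i<j}\tilde\mu_i(\tilde P_i-P_i)h_{i+1}.$$
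Each row of $\tilde P_i-P_i$ sums to zero, so in row $s$ we may subtract the constant $h_{i+1}(G_i^0(s))$ from $h_{i+1}$. By the induction hypothesis and (7), the right side has modulus at most $\mu_j(s^*)$. This proves the claim. In particular, every entry of $H_p(\tilde g)$ has modulus at most $2$.

*Step 3: few features.* Partition $\mathcal G$ by placing each entry in a geometric interval of ratio $1+1/(4\Xi)$. There are at most $(C\Xi\log(3/\gamma))^C$ cells. Choose a representative $g^*$ in each nonempty cell.

For $g$ in that cell, Step 2 applied at $g^*$ bounds every entry of $H_p(g^*+\zeta(g-g^*))$ by $2$ on the disk $|\zeta|\le2$. By Cauchy's estimate, the Taylor polynomial of $H_p$ about $g^*$, of total degree $\lceil\log_2(1/\gamma)\rceil$, is within $2\gamma$ of $H_p(g)$ in every entry.

Consequently there are vectors $\phi(p)$, depending only on the probe, and $\alpha$, depending only on the system, such that
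$$|F(p)-\phi(p)\cdot\alpha|\le Cw\gamma.$$
Explicitly, $\alpha$ has one block for each cell and vanishes outside the block of its own cell. That block lists the products of an entry of $\mu$, a monomial in $g-g^*$ of at most the stated degree, and either $1$ or an entry of $\theta$. The dimension is at most $Q_0=C\log^C(3w/\gamma)$.

*Step 4: the design.* We take a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the finitely many vectors $\phi(p)$, choose a basis $\phi(p_1),\dots,\phi(p_Q)$ of their span with maximal volume. Then $Q\le Q_0$, and Cramer's rule gives $\phi(p)=\sum_jc_j(p)\phi(p_j)$ with $|c_j(p)|\le1$. Hence
$$\Big|F(p)-\sum_jc_j(p)F(p_j)\Big|\le C(Q_0+1)w\gamma.$$
For $\gamma\le1/w$ we have $Q_0\le C\gamma^{-1/2}$. Taking $\gamma=c(\delta/w)^2$ makes the error at most $\delta$ and gives the stated bound on $Q$. ∎

## Appendix C. The Minimax Rate (Theorem 3 and Corollary 1)

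### C.1 Proof of Theorem 3(i)

The design has $Q\le C\Lambda^C$ probes. The error is at most one, so the claim is immediate if $\psi=1$. It is also immediate if $n<Q$, because $\psi\ge n^{-1/2}$.

Otherwise, each $\hat F_j$ is an unbiased average of at least $n/(2Q)$ independent variables in $[0,1]$. Thus
$$\mathbb E\max_j|\hat F_j-F(p_j)|\le Q\sqrt{Q/(2n)}.$$
The fit exists by compactness, and the true triple is a candidate. The fitted and true means on the design therefore differ by at most $2\max_j|\hat F_j-F(p_j)|$. Applying Theorem 2 to both systems gives
$$\mathbb E\Delta_w\le2Q^2\sqrt{Q/(2n)}+2/n\le C\Lambda^Cn^{-1/2}.$$
Apply Theorem 1 with $\ell=\varrho\lceil\Lambda/\epsilon\rceil$. Its last term is at most $2Te^{-\Lambda}\le1/n$, and the claim follows. ∎

### C.2 Proof of Theorem 3(ii)

We construct two systems, marked $+$ and $-$. In both, the observed state starts at $x_0$ and every transition leads to $x_0$, so Assumption 3 holds. We use actions $0$ and $1$, and any other action duplicates $0$. Put
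$$q=2K-2,\qquad J=\lceil\log_2(w+1)\rceil,\qquad a=\psi/4.$$

*The mechanism.* System $+$ has regimes $0,2,\dots,q$. System $-$ has regime $0$ and regimes $1,3,\dots,q-1$. Each has $K$ regimes. The initial regime is $j$ with probability $2^{1-q}\binom qj$, where $j$ ranges over the even integers in $[0,q]$ under $+$ and the odd ones under $-$.

Action $0$ leaves the regime unchanged. Action $1$ keeps regime $j$ with probability $e^{-j/T}$ and otherwise moves it to $0$. Number the uses of action $1$ by $k=0,1,\dots$, and let $\tau$ be the first use at which the regime is $0$.

Let $c_+=2^{1-q}$ and $c_-=0$. Then $\Pr_\pm(\tau>k)+c_\pm=g_\pm(k/T)$, where
$$g_\pm(s)=2^{-q}\big[(1+e^{-s})^q\pm(1-e^{-s})^q\big].$$
Both functions are decreasing. Let $\bar g_\pm=T^{-1}\sum_{k<T}g_\pm(k/T)$ and $\rho=(\bar g_++\bar g_-)/2$. Since $T\ge2$, we have $\bar g_+-\bar g_-\ge c$. Set
$$\theta(u,0)=\frac12-\frac{a}{2J}\rho,\qquad\theta(u,1)=\frac12-\frac a{2J}\big(\mathbf 1\{u\ne0\}+c_\pm\big).$$

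*No policy is good in both systems.* An action path that uses action $1$ exactly $k$ times has value
$$\theta(\cdot,0)+\frac a{2JT}R_\pm(k),\qquad R_\pm(k)=\sum_{i<k}\big(\rho-g_\pm(i/T)\big).$$
The function $g_++g_-$ is decreasing and has average $2\rho$ over these $T$ points. Hence $R_+(k)+R_-(k)\le0$ for all $k\le T$. On the other hand, $R_+(0)=0$ and $R_-(T)=T(\bar g_+-\bar g_-)/2$. Every policy sequence here is a mixture of action paths, so its regrets in the two systems sum to at least $ca/J$.

*The noise.* Under action $0$, and at uses $k\ge w$ of action $1$, let the outcome equal its mean $\theta$. The first $w$ uses are generated from a variable $\Omega$.

Under a base law, $\Omega$ consists of a uniform level $l\in\{0,\dots,J-1\}$ and independent fair signs for the dyadic intervals of length $2^l$ in $[0,2^J)$. Let $y_k$ be the sign of the interval containing $k$. For $0\le i\le w$, the binary expansion of $i$ splits $[0,i)$ into dyadic intervals of distinct lengths. Let $\chi_i$ be the sign of the one of length $2^l$, or zero if there is none. Under the base law,
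$$\mathbb Ey_k=\mathbb E\chi_i=0,\qquad\mathbb E[y_k\chi_i]=\mathbf 1\{k<i\}/J.$$
Given the initial regime and $\tau$, draw $\Omega$ with density
$$1+a(\chi_{\tau\wedge w}+c_\pm\chi_w)\ \ge\ \tfrac12$$
relative to the base law. Let the outcome at use $k<w$ be $(1-y_k)/2$. Its conditional mean given the regime path is the required $\theta(u,1)$, so Assumption 2 holds.

*The systems are hard to distinguish.* Put $G(k)=(g_+-g_-)(k/T)=2^{1-q}(1-e^{-k/T})^q$, which increases from zero. The marginal densities of $\Omega$ differ by
$$a\Big[\sum_{i=1}^{w-1}\big(G(i-1)-G(i)\big)\chi_i+G(w-1)\chi_w\Big].$$
This has absolute value at most $2aG(w-1)\le a(w/T)^q$. Bounding the Kullback–Leibler divergence by the chi-squared divergence for each unit, the divergence for $n$ units is at most $2na^2(w/T)^{2q}\le1/8$.

The record of any adaptive strategy is the same function, in both systems, of the $n$ variables $\Omega$ and the strategy's randomization. By Pinsker's inequality, the two laws of the record are within $1/4$ in total variation. The two expected regrets therefore sum to at least $\frac34ca/J$, which proves the claim. The argument uses only that at most $n$ units receive action $1$, each at most $w$ times. ∎

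### C.3 Proof of Corollary 1

Let $x=n_{\rm f}^{-1/(4K-1)}$, and take
$$n=\lceil xn_{\rm f}\rceil,\qquad w=\max\big\{\lceil xT\rceil,\ 10K\varrho\lceil\log(3n_{\rm f}T)/\epsilon\rceil\big\}.$$
If $w\ge T$, or if there is only one action, the bound is trivial. Otherwise run the procedure on $n$ units. Keep the rest on the incumbent rule for $w$ periods, and then deploy a sequence maximizing $\sum_{t<T-w}\hat r_t$.

At period $w$ these units have state distribution $\mu$ and are independent of the cohort's record. The best total reward over $T$ periods exceeds the best over $T-w$ periods by at most $w$. By Theorem 3(i), the loss per unit and period is at most
$$\frac n{n_{\rm f}}+\frac wT+C\Lambda^Cn^{-1/2}(T/w)^{2K-2}.$$
Since $(xn_{\rm f})^{-1/2}x^{-(2K-2)}=x$, the claim follows. ∎

## Appendix D. Lower Bounds without Outcome Noise (Proposition 1)

In both parts the observed state is always $x_0$, and further actions duplicate action $0$.

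*Proof of (i).* Action $0$ leaves the regime unchanged and yields zero. Action $1$ yields $\mathbf 1\{u\ne0\}$. It keeps regime $u\in\{1,\dots,K-1\}$ with probability $e^{-\kappa_u/T}$ and otherwise moves it to the absorbing regime $0$. Units start outside regime $0$, so a system is described by the initial distribution $\nu$ of the rate $\kappa$, which has $K-1$ atoms.

Let $q=2K-3$, and let $\nu_0$ be uniform on $\{1,\dots,K-1\}$. At $\nu_0$, the map from weights and atoms to the moments of orders $0,\dots,q$ has a nonsingular Jacobian, namely a confluent Vandermonde matrix with rescaled columns. For $a\in[0,c]$ there is therefore a smooth family $\nu_a$, with distinct atoms in $[1/2,K]$, whose moments below order $q$ are constant and whose $q$th moment increases by $a$.

The derivative of $\int\varphi\,d\nu_a$ in $a$ is a linear combination of $\varphi$ and $\varphi'$ at the atoms. On polynomials of degree at most $q$ it agrees with the divided difference at the doubled atoms. By Hermite interpolation it equals that divided difference for every smooth $\varphi$. The mean value theorems then give
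$$\int\varphi\,d(\nu_a-\nu_0)=a\,\varphi^{(q)}(\xi)/q!\quad\text{for some }\xi\in[1/2,K].\tag{8}$$
Apply (8) to $\varphi(\kappa)=T^{-1}\sum_{t<T}e^{-\kappa t/T}$. The value of always taking action $1$ differs between $\nu_a$ and $\nu_0$ by at least $ca$.

With $\tau$ as in Appendix C.2, a unit's outcomes in the window reveal at most $\tau\wedge w$. For $1\le k<w$,
$$\Pr(\tau=k)=\int\!\!\int_{(k-1)/T}^{k/T}\kappa e^{-\kappa s}\,ds\,d\nu(\kappa)\ge c/T.$$
By (8), this probability changes by at most $Ca(w/T)^{q-1}/T$. The remaining probability $\Pr(\tau\ge w)$ is at least $c$ and changes by at most $Ca(w/T)^q$. The chi-squared divergence per unit is therefore at most $Ca^2(w/T)^{2q-1}$.

Take $a=c\min\{1,n^{-1/2}(T/w)^{q-1/2}\}$ with $c$ small. Under any strategy the two records are within $1/4$ in total variation, so the expected error is at least $ca$ in one of the systems. ∎

*Proof of (ii).* Let $k=\lfloor K/2\rfloor-1$. There are $k$ stages, each with a *waiting* and a *ready* regime, and two absorbing regimes, *failure* and *success*. Units start waiting in stage 1. The outcome is one in the success regime and zero elsewhere.

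In stage $i$, action $0$ moves waiting to ready with probability $\kappa_i$, and ready to failure with probability $\kappa_i$. Otherwise it leaves the regime unchanged. Action $1$ moves waiting to failure. It moves ready to waiting in the next stage, or to success if $i=k$.

An action path with fewer than $k$ ones cannot succeed. If its first $k$ ones are preceded by runs of $j_1,\dots,j_k$ zeros, it succeeds with probability
$$\prod_{i=1}^kj_i\kappa_i(1-\kappa_i)^{j_i-1}.$$
Draw the $\kappa_i$ independently and uniformly from $\{2^{-1},\dots,2^{-J}\}$, where $J=\lfloor\log_2(T/(4k))\rfloor$. With a small constant, the hypothesis $1\le n\le c(\log T)^k$ forces $T$ to be large, so that $J\ge\frac12\log T$.

For known rates, choosing $j_i=1/\kappa_i$ succeeds by period $T/2$ with probability at least $e^{-k}$. The best value is thus at least $e^{-k}/2$. On the other hand, the sum of $j\kappa(1-\kappa)^{j-1}$ over dyadic $\kappa\le1/2$ is bounded uniformly in $j$. Every fixed path therefore succeeds with average probability at most $(C/J)^k$.

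Fix the strategy's randomization. Consider the $n$ action paths and the selected policy that it produces when every outcome is zero. These do not depend on the rates, and the actual run differs from this one only if one of those paths succeeds. The average regret is therefore at least
$$e^{-k}/2-(n+1)(C/J)^k.$$
This is at least $e^{-k}/4$ when the constant in the hypothesis is small enough. ∎
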